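\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The cost of discretizing exponentially convergent dynamical systems for inverse quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We study inverse quasi-variational inequalities under two assumptions only. The projection residual $B$ is $\ell$-Lipschitz, and the constant coefficient system $\ddot x+\sigma\dot x+\tau B(x)=0$ reduces the error, in a specified phase space norm, by the factor $\nu e^{-\zeta t}$. First, we give step sizes for which the inertial projection algorithm, and a randomized version of it, converge linearly. Next, we prove lower bounds for all algorithms. If $\sigma^2>4\tau\ell$, $\nu>1$ is fixed and $\zeta\to0$, the worst-case number of evaluations needed for relative accuracy $\varepsilon\le1/5$ is $\nu^{(\Lambda+o(1))/\zeta}\ln(1/\varepsilon)$ for deterministic algorithms and $\nu^{(2\Lambda/3+o(1))/\zeta}\ln(1/\varepsilon)$ for randomized ones, with $\Lambda$ explicit. The worst case is taken over all dimensions, and the hard problems have dimension $O(1/\zeta)$. Thus exponential convergence in continuous time does not by itself yield an efficient algorithm. Finally, we prove the same formulas for the first order system, with $\Lambda=\tau\ell/2$.

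\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 47J20, 49J40, 65L20, 65Y20.

\medskip
\noindent{\bf Key Words.} Inverse quasi-variational inequality; second order dynamical system; exponential stability; linear convergence; oracle complexity.
\end{quote}

\section{Introduction}

A variational inequality is called \emph{inverse} when only the inverse $V$ of its operator can be evaluated. If the constraint set also depends on the unknown, one obtains the inverse quasi-variational inequality problem (IQVIP). Given $V:\R^n\to\R^n$ and $\psi:\R^n\rightrightarrows\R^n$ with nonempty closed convex values, it asks for $x^*$ with
\[
V(x^*)\in\psi(x^*)\quad\text{and}\quad\inner{x^*}{y-V(x^*)}\ge0\quad\forall y\in\psi(x^*).
\]
For a fixed $\mu>0$, the solutions are the zeros of the residual
\[
B(x):=V(x)-P_{\psi(x)}(V(x)-\mu x),
\]
where $P$ denotes the metric projection. In the road pricing model of \cite{TV}, $x$ is a vector of tolls and $V(x)$ is read from the traffic they produce. The natural cost of an algorithm is therefore its number of evaluations.

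Algorithms for such problems are commonly designed in two stages. One proves that a dynamical system converges, and then one discretizes it. For IQVIPs this was done with the system $\dot x+\tau B(x)=0$ in \cite{DR,TV}. Hai, Trinh and Vuong \cite{HTV}, in the spirit of \cite{BC}, considered
\begin{equation}\label{dyn}
\ddot x(t)+\sigma\dot x(t)+\tau B(x(t))=0.
\end{equation}
They asked whether its trajectories converge exponentially and whether its discretization converges linearly. They answered both questions affirmatively, by two separate arguments, for a strongly monotone Lipschitz $V$ and a slowly moving $\psi$. Tran \cite{Tran} has since required strong monotonicity only at the solution. In all these works the discrete proof returns to the monotonicity assumption. This leaves open what the continuous theorem itself says about computation.

We keep the continuous conclusion and drop monotonicity. Let $\sigma,\tau>0$ be constant. For a state $z=(x,v)$ put
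\[
|z|:=\max\{\|x\|,\ \|x+2v/\sigma\|\}.
\]
This norm does not depend on the unit of time. Write $z(t)=(x(t),\dot x(t))$ and $z^*=(x^*,0)$. Our only assumption is the following.
\begin{description}
\item[(E)] $B$ is $\ell$-Lipschitz, and there is $x^*$ such that every solution of \eqref{dyn} satisfies
\[
|z(t)-z^*|\le\nu e^{-\zeta t}|z(0)-z^*|\qquad\forall t\ge0.
\]
\end{description}
Then $x^*$ is the unique solution of the IQVIP. We address two questions.

\medskip
{\bf Q1:} Under (E), which step sizes make the discretization converge, and at what cost?

{\bf Q2:} Can any other algorithm, possibly a randomized one, do substantially better?
\medskip

Let $N_{\rm det}(\varepsilon)$ and $N_{\rm ran}(\varepsilon)$ be the least worst-case numbers of evaluations with which deterministic and randomized algorithms reach relative accuracy $\varepsilon$ on all problems satisfying (E), in all dimensions (Definition \ref{def}).

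\begin{Theorem}\label{main}
Fix $\nu>1$ and $\sigma,\tau,\ell>0$ with $\sigma^2>4\tau\ell$, and put
\[
\Lambda:=\frac{2\tau\ell}{2\sigma+\sqrt{\sigma^2+4\tau\ell}+\sqrt{\sigma^2-4\tau\ell}}.
\]
As $\zeta\to0$, uniformly in $0<\varepsilon\le1/5$,
\[
N_{\rm det}(\varepsilon)=\nu^{(\Lambda+o(1))/\zeta}\ln\frac1\varepsilon,\qquad
N_{\rm ran}(\varepsilon)=\nu^{(\frac23\Lambda+o(1))/\zeta}\ln\frac1\varepsilon.
\]
The lower bounds already hold in dimension $O(1/\zeta)$, with $V$ the identity and $\psi(x)$ a single point depending on $x$ in a Lipschitz way.
\end{Theorem}

The trajectory reaches a fixed accuracy in time $O(1/\zeta)$, yet every algorithm needs a number of evaluations exponential in that time. This applies to implicit, adaptive and higher order schemes, and to methods that ignore the trajectory altogether. The inertial projection algorithm of \cite{HTV}, suitably tuned, attains the deterministic exponent. Evaluating its residual at a randomly extrapolated point attains the randomized one. The restriction $\sigma^2>4\tau\ell$ is implied by the damping condition (iii) of \cite{HTV}, with their Lipschitz bound for $B$. For weaker damping we show that the cost is still exponential, but we do not determine the exponent.

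For the first order system the formulas hold with $\Lambda=\tau\ell/2$ (Theorem \ref{first}). Every Lipschitz map is the residual of an IQVIP. Hence this result also gives the cost of finding the globally exponentially stable equilibrium of a general Lipschitz vector field.

It is well known that small steps preserve exponential stability under Lipschitz conditions; see \cite{HMS,KG}. The usual argument compares the scheme with the trajectory that has the same initial state. We compare it with a trajectory that meets it at an intermediate time, which gives a smaller exponent. The order $3/2$ of randomized schemes for Lipschitz equations is also known \cite{HM,KW}, and random midpoints were applied to variational inequalities in \cite{Luo}. The main new result is the lower bound. The lower bounds of \cite{HM} concern the approximation of a trajectory, which an algorithm for $x^*$ need not perform. Those for fixed points and min-max problems \cite{HPV,Rub,BCCH} do not assume a rapidly convergent flow. We know of no earlier lower bound under (E) that is superpolynomial in $1/\zeta$. Our construction uses the hidden path of Hirsch, Papadimitriou and Vavasis \cite{HPV} and the randomly signed bumps of Bakhvalov \cite{Bak}.

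Section 2 fixes the computational model. Section 3 collects estimates for the second order system. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 treats weak damping and the first order system.

\section{Preliminaries}

We write $\ball(x,\varrho)$ for the closed Euclidean ball and $t_+=\max\{t,0\}$.

\begin{Definition}\label{def}
An evaluation, or query, at $x$ returns $V(x)$ and the set $\psi(x)$. An algorithm knows $n,\mu,\sigma,\tau,\ell,\nu,\zeta$ and chooses its queries and its output $\hat x$ as measurable functions of the previous answers. It succeeds if $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. The number $N_{\rm det}(\varepsilon)$ is the least $Q$ such that some algorithm with at most $Q$ queries succeeds on every IQVIP satisfying {\rm(E)}. The number $N_{\rm ran}(\varepsilon)$ is defined in the same way for randomized algorithms with success probability at least $2/3$.
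\end{Definition}

Our algorithms use only $V(x)$ and one projection onto $\psi(x)$ per query. Throughout,
\[
p=1\ \text{ in the deterministic case},\qquad p=3/2\ \text{ in the randomized case}.
\]

\begin{Remark}\label{norm}\rm
Replace $B$ by $B/\ell$ and $t$ by $\sqrt{\tau\ell}\,t$. This divides $\sigma,\zeta,\Lambda$ by $\sqrt{\tau\ell}$ and preserves $|z|$, $\nu$ and $\Lambda/\zeta$. In the proofs we therefore take $\tau=\ell=1$ and, until Section 6, $\sigma>2$. Let $a>0$ solve $a^2+\sigma a=1$, and let $0<b<b'$ be the roots of $\lambda^2-\sigma\lambda+1=0$. Then
\[
1/\Lambda=1/a+1/b.
\]
\end{Remark}

We need two standard facts.

\begin{Proposition}[\cite{Ball,Erd}]\label{prob}\leavevmode
\begin{description}
\item[\rm(a)] If $u$ is uniform on the unit sphere of $\R^d$, $y\in\R^d$ and $t>0$, then $\mathbb P(\inner yu>t\|y\|)\le e^{-dt^2/2}$.
\item[\rm(b)] If $\alpha_1,\dots,\alpha_N\ge\alpha>0$ are given independent uniform signs, their sum lies in a given open interval of length $2\alpha$ with probability at most $N^{-1/2}$.
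\end{description}
\end{Proposition}

\section{Second-order dynamical system}

In this section the constants $c,C>0$ depend only on $\sigma$.

\subsection{Linear estimates and invariant balls}

The kernel $K(t):=(e^{-bt}-e^{-b't})/(b'-b)$ satisfies $0<K(t)\le Ce^{-bt}$ for $t>0$, and $K(t)\ge ce^{-bt}$ for $t\ge1$.

\begin{Proposition}\label{lin}
Let $\ddot x+\sigma\dot x+x=f$ for $t\ge0$, and let $\bar z=(\bar x,0)$.
\begin{description}
\item[\rm(a)] $x(t)=x_{\rm h}(t)+\int_0^tK(t-t')f(t')\,dt'$, where $\|x_{\rm h}(t)\|\le Ce^{-bt}|z(0)|$.
\item[\rm(b)] If $\|f-\bar x\|\le\varrho$, then $|z(t)-\bar z|\le\varrho+Ce^{-bt}|z(0)-\bar z|$.
\item[\rm(c)] If $f=F(x)$, where $F$ is Lipschitz and maps $\ball(\bar x,\varrho)$ into itself, then the set $\{|z-\bar z|\le\varrho\}$ is forward invariant.
\end{description}
\end{Proposition}

\begin{proof}
Part (a) is variation of constants. Part (b) follows because $K$ and $K+2\dot K/\sigma=(e^{-bt}+e^{-b't})/\sigma$ are nonnegative with integral $1$. For (c), put $\tilde x=x+2\dot x/\sigma$. Then
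\[
\dot x=\frac\sigma2(\tilde x-x),\qquad
\dot{\tilde x}=\frac\sigma2\Big[\Big(1-\frac4{\sigma^2}\Big)x+\frac4{\sigma^2}F(x)-\tilde x\Big].
\]
By convexity, Euler polygons with step at most $2/\sigma$ stay in $\ball(\bar x,\varrho)\times\ball(\bar x,\varrho)$. So does their limit.
\end{proof}

For a function $D$ with Lipschitz derivative and $k(t):=(1-e^{-\sigma t})/\sigma$, we have
\begin{equation}\label{vc}
D(t)=D(t_0)+k(t-t_0)\dot D(t_0)+\int_{t_0}^tk(t-t')(\ddot D+\sigma\dot D)(t')\,dt'.
\end{equation}
Solving for $\dot D(t_0)$ with $t=t_0+1$, and then differentiating \eqref{vc}, we get on every interval of length $1$
\begin{equation}\label{vel}
\|\dot D\|_\infty\le C\big(\|D\|_\infty+\|\ddot D+\sigma\dot D\|_\infty\big).
\end{equation}

\subsection{A two-point problem and approximate trajectories}

The next result uses $\sigma>2$ as a spectral gap condition, as in the theory of invariant manifolds for damped equations \cite{Mora}.

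\begin{Proposition}\label{two}
Let $S>0$.
\begin{description}
\item[\rm(a)] If $B$ is $1$-Lipschitz, then $\ddot x+\sigma\dot x+B(x)=0$ has exactly one solution with prescribed $x(0)$ and $x(S)$.
\item[\rm(b)] If $\dot D$ is Lipschitz, $\epsilon\ge0$ and $\|\ddot D+\sigma\dot D\|\le\|D\|+\epsilon$ almost everywhere on $[0,S]$, then
\[
\|D(t)\|\le\|D(0)\|e^{-b't}+\|D(S)\|e^{b(S-t)}+\epsilon\,(e^{b(S-t)}-1).
\]
\end{description}
\end{Proposition}

\begin{proof}
Let $\mathcal G$ be the Green operator of $-(d^2/dt^2+\sigma\,d/dt)$ on $[0,S]$ with zero boundary values. Its kernel is nonnegative by the maximum principle. We have
\[
D=\mathcal LD+\mathcal G(-\ddot D-\sigma\dot D),
\]
where $\mathcal LD(t)$ is a convex combination of $D(0)$ and $D(S)$ with weights independent of $D$. Taking $D=e^{-\sigma t/2}$ gives $\mathcal Ge^{-\sigma t/2}\le4\sigma^{-2}e^{-\sigma t/2}$. Thus $\mathcal G$ has norm at most $4/\sigma^2<1$ for the norm $\sup_te^{\sigma t/2}\|D(t)\|$. Part (a) follows by applying the contraction principle to $x=\mathcal Lx+\mathcal GB(x)$, where $\mathcal Lx$ is prescribed.

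Let $M$ be the right side in (b). It satisfies $-\ddot M-\sigma\dot M=M+\epsilon$, and $M\ge\|D\|$ at both endpoints. Hence $(\|D\|-M)_+\le\mathcal G(\|D\|-M)_+$, which forces $(\|D\|-M)_+=0$.
\end{proof}

\begin{Theorem}\label{shadow}
Let $B$ be $1$-Lipschitz and $T\ge1$. Suppose that $\hat x$ has a Lipschitz derivative and $\|\ddot{\hat x}+\sigma\dot{\hat x}+B(\hat x)\|\le\epsilon$ almost everywhere on $[0,T]$. Then some solution $x$ of \eqref{dyn} satisfies
\[
\|x-\hat x\|+\|\dot x-\dot{\hat x}\|\le C\epsilon e^{\Lambda T}\quad\text{on }[0,T].
\]
\end{Theorem}

\begin{proof}
Put $S=\Lambda T/b$, so that $bS=a(T-S)=\Lambda T$. Let $x$ be the solution that agrees with $\hat x$ at times $0$ and $S$, and let $D=x-\hat x$. Proposition \ref{two}(b) gives $\|D(t)\|\le\epsilon(e^{b(S-t)}-1)$ on $[0,S]$. In particular $\|\dot D(S)\|\le b\epsilon$.

Since $k\ge0$, formula \eqref{vc} and Gronwall's lemma give $\|D\|\le M$ on $[S,T]$, where
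\[
\ddot M+\sigma\dot M=M+\epsilon,\qquad M(S)=0,\quad\dot M(S)=b\epsilon.
\]
Here $M(t)\le C\epsilon e^{a(t-S)}\le C\epsilon e^{\Lambda T}$. The bound on $\dot D$ follows from \eqref{vel}.
\end{proof}

\section{Discretization of the dynamical system}

For a step size $h>0$ and $x_{-1}=x_0$, consider
\begin{equation}\label{alg}
x_{k+1}=x_k+\frac{2-\sigma h}{2+\sigma h}(x_k-x_{k-1})-\frac{2\tau h^2}{2+\sigma h}B\big(x_k+\vartheta_k(x_k-x_{k-1})\big).
\end{equation}
In the deterministic case we take $\vartheta_k=0$. This is the inertial projection algorithm of \cite{HTV} with a particular choice of its two coefficients. In the randomized case the $\vartheta_k$ are independent and uniform on $[-1/2,1/2]$.

\begin{Theorem}\label{upper}
Let $\sigma^2>4\tau\ell$ and $\nu\ge1$. There are $c,C>0$, depending only on $\sigma,\tau,\ell,\nu$, with the following property. If {\rm(E)} holds with $0<\zeta\le\sqrt{\tau\ell}$, and $h^p\le c\,\zeta^3\nu^{-\Lambda/\zeta}$, then \eqref{alg} satisfies
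\[
\big(\mathbb E\|x_k-x^*\|^2\big)^{1/2}\le Ce^{-c\zeta^2hk}\|x_0-x^*\|\qquad\forall k\ge0.
\]
\end{Theorem}

\begin{proof}
Normalize as in Remark \ref{norm} and translate $B$ so that $x^*=0$. We may assume $h\le1$. Put
\[
z_k=(X_k,v_k):=\Big(\frac{x_k+x_{k-1}}2,\ \frac{x_k-x_{k-1}}h\Big).
\]
Then \eqref{alg} reads
\[
X_{k+1}=X_k+\frac h2(v_k+v_{k+1}),\qquad
v_{k+1}=v_k-\frac{\sigma h}2(v_k+v_{k+1})-hB\big(X_k+(\vartheta_k+\tfrac12)hv_k\big).
\]
Let $\Phi_t$ be the flow of \eqref{dyn}, and write $\Phi_t(z_k)=(X(t),v(t))$. On $[0,h]$ the functions $X,v,\dot v$ are $C|z_k|$-Lipschitz. The trapezoidal rule therefore gives, up to errors $O(h^3|z_k|)$,
\[
X(h)=X_k+\frac h2(v_k+v(h)),\qquad
v(h)=v_k-\frac{\sigma h}2(v_k+v(h))-\int_0^hB(X_k+tv_k)\,dt.
\]
The integral differs from $hB(X_k+(\vartheta_k+\frac12)hv_k)$ by at most $h^2\|v_k\|$. In the randomized case this difference has conditional mean zero. Thus $\Delta_k:=z_{k+1}-\Phi_h(z_k)$ satisfies
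\begin{equation}\label{local}
|\Delta_k|\le Ch^2|z_k|,\qquad\text{and, if }p=3/2,\quad
\big|\mathbb E[\Delta_k\mid z_0,\dots,z_k]\big|\le Ch^3|z_k|.
\end{equation}

Let $m=\lceil(1+\zeta^{-1}\ln\nu)/h\rceil$ and $T=mh$. Then $1\le T\le C/\zeta$, $\nu e^{-\zeta T}\le e^{-\zeta}$ and $e^{\Lambda T}\le C\nu^{\Lambda/\zeta}$. For an arbitrary initial state $z_0$ put
\[
M=\max_{k\le m}|z_k|,\qquad W=\max_{k\le m}\Big|\sum_{j<k}\Delta_j\Big|.
\]
These random variables are bounded. Write $\|\cdot\|_2$ for the mean square norm. By \eqref{local}, together with Doob's inequality in the randomized case,
\begin{equation}\label{W}
\|W\|_2\le CTh^p\|M\|_2.
\end{equation}

For $kh\le t<(k+1)h$ and $t\le T$, let
\[
(\tilde X,\tilde v)(t)=\Phi_{t-kh}(z_k),\qquad(\bar X,\bar v)(t)=(\tilde X,\tilde v)(t)-\sum_{j<k}\Delta_j.
\]
The pair $(\bar X,\bar v)$ is continuous, and its derivative is $(\tilde v,-\sigma\tilde v-B(\tilde X))$ between grid points. Put $\hat x(t)=X_0+\int_0^t\bar v$. Then $\|\dot{\hat x}-\tilde v\|\le CW$ and $\|\hat x-\tilde X\|\le CTW$. Hence Theorem \ref{shadow} applies with $\epsilon=CTW$. It yields an exact solution with
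\[
|z(kh)-z_k|\le A:=CTe^{\Lambda T}W\qquad(0\le k\le m).
\]
Applying (E) to this solution gives
\[
M\le\nu|z_0|+2\nu A,\qquad|z_m|\le e^{-\zeta}|z_0|+2A.
\]
By \eqref{W} and the step size condition with $c$ small, $\|A\|_2\le\zeta\|M\|_2/(32\nu)$. Since $\zeta\le1$, we obtain $\|M\|_2\le2\nu|z_0|$ and $(\mathbb E|z_m|^2)^{1/2}\le(1-\zeta/4)|z_0|$. Conditioning at times $m,2m,\dots$, we get
\[
(\mathbb E|z_k|^2)^{1/2}\le2\nu(1-\zeta/4)^{\lfloor k/m\rfloor}|z_0|.
\]
The result follows from $m\le C/(\zeta h)$ and $\|x_k\|\le C|z_k|$.
\end{proof}

Take $x_0=0$ and the largest permitted $h$, and use Chebyshev's inequality in the randomized case. This gives the upper bounds in Theorem \ref{main}.

\section{Lower bounds for all algorithms}

We construct residuals $x-F(x)$ on $\R^{3d}$, with $x=(y,w,q)$. The variable $y$ follows a vector field whose approximate zeros are hard to find. The variable $w$ integrates a rough function along the motion of $y$, and so approaches a value $\phi(y)$ that is hard to compute. When $w$ is within $\delta$ of $\phi(y)$, the variable $q$ receives a push of order $\delta$ in a hidden direction. The push grows and carries the trajectory to the solution. This takes time about $(1/b+1/a)\ln(1/\delta)$, whereas an algorithm needs about $\delta^{-1/p}$ queries to observe the push.

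\subsection{A field whose approximate zeros are hard to find}

The following is a Euclidean version of the construction of \cite{HPV}; compare \cite{Rub}. We include a proof of the form we need.

\begin{Proposition}\label{hpv}
There are absolute constants $c_0,C_0>0$ such that the following holds for $N\ge2$, $d\ge C_0\ln N$ and $\theta>0$. There is a random map $H:\R^d\to\R^d$, with $\|H\|\le\theta$ and $I-H$ nonexpansive, such that for every deterministic algorithm evaluating $H$ at points $y_1,\dots,y_N$,
\[
\mathbb P\big(\|y_j-H(y_j)\|\ge c_0\theta\ \text{ for all }j\big)\ge0.99.
\]
\end{Proposition}

\begin{proof}
Let $m=4N$, and let $v_0,\dots,v_m$ be independent uniform unit vectors. If $|\inner{v_i}{v_j}|>0.01$ for some $i\ne j$, put $H_0\equiv v_0$. Otherwise let $\Gamma$ be the polygonal curve with $\Gamma(j)=v_j$, extended by constants outside $[0,m]$. Put $\varrho(y)=100\operatorname{dist}(y,\Gamma)$.

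Say that $y$ is \emph{near $i$} if its distance to the segment $[v_i,v_{i+1}]$ is less than $0.04$. In that case
\begin{equation}\label{near}
\inner y{v_i+v_{i+1}}\ge0.9,\qquad\inner y{v_j}\le0.05\quad(j\ne i,i+1).
\end{equation}
On $\{\varrho<4\}$ define $\pi=\sum_jja_j/\sum_ja_j$, where $a_j(y)=(\inner y{v_j}-1/4)_+$. Near $i$ we have $a_i+a_{i+1}\ge0.4$ and $\pi=i+a_{i+1}/(a_i+a_{i+1})$. Thus $\pi\in[i,i+1]$ there, and $\pi$ is locally Lipschitz with an absolute constant. Set
\[
H_0(y)=\begin{cases}
\Gamma(\pi+3-3\varrho),&\varrho\le2,\\
(3-\varrho)\Gamma(\pi-3)+(\varrho-2)v_0,&2\le\varrho\le3,\\
v_0,&\varrho\ge3.
\end{cases}
\]
Then $\|H_0\|\le1$, and $H_0$ is Lipschitz with an absolute constant $L_0$.

We claim that $\|y-H_0(y)\|\ge1/300$ if $y$ is not near $m-1$. Suppose first that $\varrho\le1/3$, or that $2\le\varrho\le3$ and $\pi>3$. Then $y$ is near some $i\le m-2$, and $H_0(y)$ is a convex combination of vectors $v_j$ with $j\ne i,i+1$. By \eqref{near}, $\|y-H_0(y)\|\ge0.44$. In all other cases $H_0(y)$ lies on $\Gamma$ and $\varrho>1/3$. This proves the claim.

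Let $H_0^{(k)}$ be the map built in the same way from $v_0,\dots,v_k$. Suppose that all $|\inner{v_i}{v_j}|\le0.01$ for $i\ne j$, that $k+4\le m$, and that $\inner y{v_i}\le\|y\|/8$ for all $i>k$. By \eqref{near}, $y$ is near no $i>k$, so $H_0(y)=H_0^{(k+4)}(y)$.

Now run an algorithm for $H_0$, but answer its $j$-th query using $H_0^{(4j)}$. Then $y_j$ is independent of the $v_i$ with $i>4(j-1)$. For large $C_0$, Proposition \ref{prob}(a) and a union bound show that, with probability at least $0.99$, the preceding suppositions hold for every $y_j$ with $k=4(j-1)$. On this event the run coincides with the run on $H_0$, and no query is near $m-1$.

Finally let $\kappa=1/(1+L_0)$ and $H_1=(1-\kappa)P_{\ball(0,2)}+\kappa H_0$. On $\ball(0,2)$ we have $I-H_1=\kappa(I-H_0)$. Outside this ball,
\[
y-H_1(y)=\kappa(y-v_0)+(1-\kappa)(y-P_{\ball(0,2)}y),
\]
and the radial component of this vector is at least $\kappa$. Both expressions are nonexpansive, so $I-H_1$ is nonexpansive. Take $H(y)=\frac\theta2H_1(2y/\theta)$ and $c_0=\kappa/600$.
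\end{proof}

\subsection{Construction of one block}

Fix $\nu>1$ and $0<\theta\le1/20$, and put
\[
R=5\nu,\qquad R'=R+2+1/\theta,\qquad s=1/(4R')\le\theta/4.
\]
In the rest of this section the constants depend only on $\sigma,\nu,\theta$, and $T$ is sufficiently large in terms of these three numbers. Put
\[
S=\Lambda T/b,\qquad\delta=e^{-(1-\theta)\Lambda T},\qquad N=\big\lceil e^{(1-2\theta)\Lambda T/p}\big\rceil,\qquad d=\lceil C_1T\rceil.
\]
The constant $C_1$ is chosen so that
\begin{equation}\label{dim}
d\ge C_0\ln N,\qquad N\big(2^{-d}+e^{-d\theta^2/8}\big)\le0.01.
\end{equation}

Let $H$ be a realization of the map in Proposition \ref{hpv}. By Proposition \ref{two}(a), for each $y\in\R^d$ there is a unique solution $Y_y$ of
\[
\ddot Y+\sigma\dot Y+Y=H(Y),\qquad Y(0)=0,\quad Y(S)=y.
\]
Let $\lambda=1/(Nd)$. For $1\le k\le d$ and $i\in\mathbb Z$, the \emph{slab} $(k,i)$ is the set of points of $\R^d$ whose $k$-th coordinate lies in $(i\lambda,(i+1)\lambda)$. Let $\beta_{k,i}(y)$ be the distance from $y$ to the complement of this slab. Given vectors $\xi_{k,i}\in\{-1,0,1\}^d$, define
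\[
g(y)=d^{-3}\sum_{k,i}\beta_{k,i}(y)\xi_{k,i},\qquad
\phi(y)=\int_0^SK(S-t)g(Y_y(t))\,dt=\sum_{k,i}\alpha_{k,i}(y)\xi_{k,i}.
\]
The coefficients $\alpha_{k,i}(y)=d^{-3}\int_0^SK(S-t)\beta_{k,i}(Y_y(t))\,dt$ are nonnegative and do not depend on the $\xi_{k,i}$. Call $y$ \emph{moving} if $\|y\|\le R'$ and $\|y-H(y)\|\ge c_0\theta$.

\begin{Proposition}\label{phi}\leavevmode
\begin{description}
\item[\rm(a)] $\|g\|\le\theta$, $g$ is $\theta$-Lipschitz, and $\phi$ is $1$-Lipschitz.
\item[\rm(b)] Let $\ddot y+\sigma\dot y+y=H(y)$ and $\ddot w+\sigma\dot w+w=g(y)$ on $[0,S]$, with initial state of norm at most $R+2$. Then $\|w(S)-\phi(y(S))\|\le\delta/2$.
\item[\rm(c)] For every moving $y$ there are one index $k$ and $2N$ indices $i$ such that $\alpha_{k,i}(y)\ge\alpha:=cd^{-5}N^{-2}$.
\end{description}
\end{Proposition}

\begin{proof}
(a) Slabs with the same $k$ are disjoint. Hence $\|g\|\le\lambda$ and $g$ is $d^{-2}$-Lipschitz. Proposition \ref{two}(b) gives $\|Y_y(t)-Y_{y'}(t)\|\le e^{b(S-t)}\|y-y'\|$. So $\phi$ has Lipschitz constant at most $CSd^{-2}$. All three bounds tend to zero as $T\to\infty$.

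(b) Proposition \ref{two}(b) gives $\|y(t)-Y_{y(S)}(t)\|\le Ce^{-b't}$. By Proposition \ref{lin}(a),
\[
\|w(S)-\phi(y(S))\|\le Ce^{-bS}+C\int_0^Se^{-b(S-t)}e^{-b't}\,dt\le Ce^{-\Lambda T}\le\delta/2.
\]

(c) Write $Y=Y_y$. Since $\|\ddot Y+\sigma\dot Y\|\le\|Y\|+\theta$, Proposition \ref{two}(b) and \eqref{vel} give $\|\dot Y\|\le C$ on $[S-1,S]$. Choose a constant $\kappa\in(0,1/2]$ such that $\|Y-y\|\le c_0\theta/2$ on $J=[S-2\kappa,S-\kappa]$. Let $j(t)$ be the component of $Y(t)$ in the direction of $y-H(y)$. As $I-H$ is nonexpansive,
\[
\ddot j+\sigma\dot j\le-c_0\theta/2\quad\text{on }J.
\]
Multiply by a fixed smooth probability density supported inside $J$ and integrate by parts. This shows that the oscillation of $j$ on $J$ is at least $c$. Some coordinate of $Y$ therefore has oscillation at least $c/\sqrt d\ge(2N+2)\lambda$, and $Y$ crosses $2N$ of the corresponding slabs completely. Since the speed is bounded, $\int_J\beta_{k,i}(Y)\,dt\ge c\lambda^2$ for each of them. Finally, $K(S-t)\ge c$ on $J$.
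\end{proof}

By the choice of $N$ and $\delta$,
\begin{equation}\label{small}
\delta=o(\alpha N^{2-p})\qquad(T\to\infty).
\end{equation}

Let $u\in\R^d$ be a unit vector, identified with $(0,0,u)$. For $x=(y,w,q)$ put
\[
r(x)=\inner qu-\theta\|q-\inner quu\|,\qquad
\gamma(x)=\theta\big(\delta-\|w-\phi(y)\|\big)_+,
\]
\[
\chi(x)=\min\{1,(2-4r(x))_+\},\qquad\omega(x)=\min\{1,\theta(R'-\|x\|)_+\}.
\]
Thus $\chi=1$ where $r\le1/4$, $\chi=0$ where $r\ge1/2$, and $\omega=1$ on $\ball(0,R+2)$. The \emph{block} determined by $H$, $(\xi_{k,i})$ and $u$ is
\[
G=\omega\tilde G,\qquad
\tilde G(x)=\Big(\chi H(y),\ \chi g(y),\ \big[\min\{2r_+,1\}+\chi\gamma\big]u\Big).
\]
It vanishes for $\|x\|\ge R'$. Since $r$ is $(1+\theta)$-Lipschitz and $r(u)=1$, we have
\begin{equation}\label{block}
r\ge\tfrac12\ \text{ and }\ G=u\ \text{ on }\ball(u,\tfrac13),\qquad
\big\|G-\omega\min\{2r_+,1\}u\big\|\le3\theta\ \text{ everywhere}.
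\end{equation}

\begin{Proposition}\label{lip}
$I-G$ is $(1+C_2\theta)$-Lipschitz, where $C_2$ is an absolute constant.
\end{Proposition}

\begin{proof}
The maps $H,g,\gamma$ are bounded by $\theta$, the maps $g,\gamma$ are $2\theta$-Lipschitz, and $\chi$ is $5$-Lipschitz. Also $\|\nabla r-u\|\le\theta$. So almost everywhere $I-\tilde G'$ differs by $O(\theta)$ from the block diagonal matrix with entries
\[
(1-\chi)I+\chi(I-H'),\qquad I,\qquad I-\kappa uu^{\top}\quad(\kappa\in\{0,2\}).
\]
Each entry has norm at most $1$. Now use $I-G'=(1-\omega)I+\omega(I-\tilde G')-\tilde G\,\nabla\omega^\top$, with $\|\tilde G\|\le2$ and $\|\nabla\omega\|\le\theta$.
\end{proof}

The next proposition shows that $N$ queries do not suffice to find $u$.

\begin{Proposition}\label{hide}\leavevmode
\begin{description}
\item[\rm(a)] Let $p=1$. For every deterministic algorithm evaluating $G$ at $N$ points, there is a block for which none of these points lies in $\ball(u,1/4)$.
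\item[\rm(b)] Let $p=3/2$. There is a random block such that, for every such algorithm, the same conclusion holds with probability at least $0.9$.
\end{description}
\end{Proposition}

\begin{proof}
Run the algorithm on $G^\circ(x)=\omega(x)(H(y),g(y),0)$, which does not involve $u$. Let $x_j=(y_j,w_j,q_j)$ be its queries. It suffices to ensure that
\begin{equation}\label{blind}
r(x_j)\le0\quad\text{and}\quad\omega(x_j)\gamma(x_j)=0\qquad(1\le j\le N).
\end{equation}
Indeed, then $G(x_j)=G^\circ(x_j)$, so the runs on $G$ and $G^\circ$ coincide, and $x_j\notin\ball(u,1/4)$ by \eqref{block}.

(a) Start with all $\xi_{k,i}=0$. By Proposition \ref{hpv}, we can choose $H$ so that $y_j$ is moving whenever $\omega(x_j)>0$. The inequality $r(x_j)>0$ implies $\inner{q_j}u>\theta\|q_j\|/2$. By Proposition \ref{prob}(a) and \eqref{dim}, we can therefore choose $u$ with $r(x_j)\le0$ for all $j$.

Keep $\xi_{k,i}=0$ on the slabs that contain some $y_j$. On all other slabs put $\xi_{k,i}=\xi$, for one vector $\xi\in\{-1,1\}^d$. The run on $G^\circ$ is unchanged. For each $k$, at most $N$ slabs contain a query. So if $y_j$ is moving, Proposition \ref{phi}(c) and \eqref{small} give $\phi(y_j)=A_j\xi$, where $A_j\ge N\alpha\ge\delta$ does not depend on $\xi$. At most one $\xi$ satisfies $\|w_j-A_j\xi\|<\delta$. Since $2^d>N$, some $\xi$ gives \eqref{blind}.

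(b) Take $H$ from Proposition \ref{hpv}, $u$ uniform on the sphere, and each $\xi_{k,i}$ uniform on $\{-1,1\}^d$, all independently. Conditioning on the $\xi_{k,i}$, we see that with probability at least $0.99$ every $y_j$ with $\omega(x_j)>0$ is moving. Since $u$ is independent of the run, $\mathbb P(r(x_j)>0)\le e^{-d\theta^2/8}$.

Next fix $j$. Condition on $H$ and on the vectors $\xi_{k,i}$ of the slabs containing $y_1,\dots,y_{j-1}$. This determines $x_j$ and leaves the other vectors independent and uniform. If $y_j$ is moving, then $N$ of these other vectors have coefficient at least $\alpha$ in $\phi(y_j)$. Condition on all vectors except these $N$. By Proposition \ref{prob}(b) and \eqref{small}, each coordinate of $w_j-\phi(y_j)$ lies in $(-\delta,\delta)$ with probability at most
\[
(\delta/\alpha+2)N^{-1/2}\le1/2.
\]
The $d$ coordinates are independent. Hence the probability that $y_j$ is moving and $\gamma(x_j)>0$ is at most $2^{-d}$. A union bound and \eqref{dim} give \eqref{blind} with probability at least $0.9$.
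\end{proof}

\subsection{Exponential convergence}

Every trajectory that stays in the region $\omega=1$ with bounded state does find $u$, within time $T$. We allow a perturbation near $u$, where the next block will be placed.

\begin{Proposition}\label{escape}
Let $F$ be Lipschitz, with $\|F-G\|\le2s$ everywhere and $F=G$ outside $\ball(u,1/4)$. If a solution of $\ddot x+\sigma\dot x+x=F(x)$ satisfies $|z(t)|\le R+2$ for all $t\ge0$, then $|z(T)-(u,0)|\le3s$.
\end{Proposition}

\begin{proof}
Along the solution $\omega=1$ and $\|\dot x\|\le C$. Write $r(t)=r(x(t))$ and $f(t)=r(F(x(t)))$. When $x(t)\notin\ball(u,1/4)$ we have $f=\min\{2r_+,1\}+\chi\gamma$. When $x(t)\in\ball(u,1/4)$ we have $\chi=0$ and $f\ge1-4s\ge3/4$. In both cases
\begin{equation}\label{f}
f\ge\min\{2r_+,3/4\}+\chi\gamma\ge0.
\end{equation}
The function $x\mapsto r(x)$ is concave and positively homogeneous. Proposition \ref{lin}(a) therefore gives
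\begin{equation}\label{volt}
r(t)\ge-C_3e^{-bt}+\int_0^tK(t-t')f(t')\,dt'.
\end{equation}
Fix $c_1>0$ with $K(t)\ge c_1e^{-bt}$ for $t\ge1$.

\emph{Step 1.} We find $t_2\le S+C$ such that $\iota:=\int_{t_2}^{t_2+1}f$ satisfies
\begin{equation}\label{seed}
\iota\ge\theta\delta/2\quad\text{and}\quad c_1\iota\ge2C_3e^{-bt_2}.
\end{equation}
By \eqref{f} and the speed bound, there is a constant $\iota_0>0$ such that $r(t)>1/4$ implies $\int_t^{t+1}f\ge\iota_0$. Choose a constant $t_1\ge0$ with $c_1\iota_0\ge2C_3e^{-bt_1}$. If $r(t_2)>1/4$ for some $t_2\in[t_1,t_1+S+1]$, then \eqref{seed} holds.

Otherwise $\chi=1$ and $F(x(t))=G(x(t))$ on this whole interval. Put $t_2=t_1+S$. For each $t\in[t_2,t_2+1]$, Proposition \ref{phi}(b) applies on $[t-S,t]$ and gives $\gamma(x(t))\ge\theta\delta/2$. Since $e^{-bS}=o(\delta)$, \eqref{seed} holds again.

\emph{Step 2.} Put $t_3=t_2+2$. For $t\ge t_3$, the part of the integral in \eqref{volt} over $[t_2,t_2+1]$ is at least $c_1\iota e^{-b(t-t_2)}$. Hence, by \eqref{f} and \eqref{seed},
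\[
r(t)\ge c\delta K(t-t_3)+\int_{t_3}^tK(t-t')\min\{2r(t')_+,3/4\}\,dt'\qquad(t\ge t_3).
\]
The kernel is nonnegative, and the nonlinearity is nondecreasing and Lipschitz. By Gronwall's lemma $r\ge M$, where $M$ satisfies this relation with equality. That is,
\[
\ddot M+\sigma\dot M+M=\min\{2M_+,3/4\},\qquad M(t_3)=0,\quad\dot M(t_3)=c\delta.
\]
Until it reaches $3/8$, this solution is
\[
M(t_3+t)=c\delta\,\frac{e^{at}-e^{-(a+\sigma)t}}{2a+\sigma}.
\]
It reaches $3/8$, with positive velocity, at a time $t_4\le t_3+a^{-1}\ln(1/\delta)+C$. Afterwards
\[
M(t_4+t)=\frac34-\frac38\cdot\frac{b'e^{-bt}-be^{-b't}}{b'-b}+\dot M(t_4)K(t),
\]
because this expression stays at least $3/8$. It exceeds $1/2$ for $t\ge C$. Consequently $r(t)\ge1/2$ for all
\[
t\ge S+a^{-1}\ln(1/\delta)+C=T-\theta\Lambda T/a+C.
\]
From that time on, $G(x(t))=u$ and $\|F(x(t))-u\|\le2s$. Proposition \ref{lin}(b) gives $|z(T)-(u,0)|\le2s+Ce^{-b\theta\Lambda T/a}\le3s$.
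\end{proof}

We now nest blocks $G_0,\dots,G_{m-1}$ with directions $u_0,\dots,u_{m-1}$. Put $F_m=0$, $x_m^*=0$ and
\[
F_j(x)=G_j(x)+sF_{j+1}\Big(\frac{x-u_j}s\Big),\qquad x_j^*=u_j+sx_{j+1}^*.
\]
By downward induction, $F_j$ vanishes for $\|x\|\ge R'$, $\|F_j\|\le2$ and $\|x_j^*\|\le2$. Thus $F_j=G_j$ outside $\ball(u_j,1/4)$. By \eqref{block},
\begin{equation}\label{copy}
F_j(u_j+sx')=u_j+sF_{j+1}(x')\qquad\text{whenever }\|sx'\|\le1/3.
\end{equation}
It follows that $F_j(x_j^*)=x_j^*$. Moreover, $I-F_j$ agrees locally with $I-G_j$ or with a rescaled copy of $I-F_{j+1}$. So it is $(1+C_2\theta)$-Lipschitz.

\begin{Theorem}\label{stable}
Suppose that $\nu_1:=(1+4\theta)/(1-8\theta)<\nu$, and put $\zeta=T^{-1}\ln(\nu/\nu_1)$. For $T$ sufficiently large, and for any number and choice of blocks, all solutions of $\ddot x+\sigma\dot x+x=F_0(x)$ satisfy
\[
|z(t)-z^*|\le\nu e^{-\zeta t}|z(0)-z^*|\quad\forall t\ge0,\qquad z^*=(x_0^*,0).
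\]
\end{Theorem}

\begin{proof}
Call a radius $\varrho>0$ \emph{good} for $F_j$ if $F_j$ maps $\ball(x_j^*,\varrho)$ into itself. We show by downward induction that every radius outside
\[
\bigcup_{k\ge0}\big((1-8\theta)s^k,\ (1+4\theta)s^k\big)
\]
is good. This is clear for $F_m$. For $j<m$, let $r$ and $\omega$ be the functions of the block $G_j$. By \eqref{block} and $4s\le\theta$,
\begin{equation}\label{dist}
\|F_j(x)-x_j^*\|\le1-\omega(x)\min\{2r(x)_+,1\}+4\theta.
\end{equation}
So every $\varrho\ge1+4\theta$ is good. If $1/4\le\varrho\le1-8\theta$, then on $\ball(x_j^*,\varrho)$ we have $\omega=1$ and $r\ge1-\varrho-2\theta$. The right side of \eqref{dist} is then at most $(2\varrho-1+4\theta)_++4\theta\le\varrho$. If $\varrho\le1/4$, then by \eqref{copy} $\varrho$ is good for $F_j$ whenever $\varrho/s$ is good for $F_{j+1}$. This completes the induction.

Every interval $[\varrho,\nu_1\varrho]$ therefore contains a good radius. By Proposition \ref{lin}(c),
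\begin{equation}\label{over}
|z(t)-z^*|\le\nu_1|z(0)-z^*|\qquad\forall t\ge0.
\end{equation}

We next prove, for the system of each $F_j$ with $z^*=(x_j^*,0)$, that
\begin{equation}\label{drop}
|z(T)-z^*|\le\varrho/\nu,\qquad\text{where }\varrho=|z(0)-z^*|.
\end{equation}
For $F_m$ this follows from Proposition \ref{lin}(b). Let $j<m$, and note that $R$ and $Rs\le1/4$ are good radii.
\begin{itemize}
\item If $\varrho>R$, then \eqref{dist} and Proposition \ref{lin}(b) give $|z(T)-z^*|\le2+Ce^{-bT}\varrho\le\varrho/\nu$.
\item If $Rs<\varrho\le R$, then $|z(t)|\le R+2$ for all $t$. Proposition \ref{escape} gives $|z(T)-z^*|\le5s\le\varrho/\nu$.
\item If $\varrho\le Rs$, the trajectory stays in $\ball(x_j^*,1/4)$. By \eqref{copy} it is a rescaled trajectory for $F_{j+1}$, and the induction hypothesis applies.
\end{itemize}
Finally let $kT\le t<(k+1)T$. By \eqref{over}, \eqref{drop} and $e^{\zeta T}=\nu/\nu_1\le\nu$, the error at time $t$ is at most the initial error multiplied by
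\[
\nu_1\nu^{-k}\le\nu e^{-(k+1)\zeta T}\le\nu e^{-\zeta t}.\qedhere
\]
\end{proof}

\subsection{Counting the queries}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
Fix $0<\ell'<\ell$. Normalize as in Remark \ref{norm} with $\ell'$ in place of $\ell$, and let $\Lambda'$ be the corresponding exponent. Choose $\theta$ so small that $\ell'(1+C_2\theta)\le\ell$ and $\nu_1<\nu$. For small normalized $\zeta$, take $T=\zeta^{-1}\ln(\nu/\nu_1)$. Define
\[
V(x)=x,\qquad\psi(x)=\{x-\ell'(x-F_0(x))\}.
\]
For every $\mu$, the residual is $\ell'(I-F_0)$. By Theorem \ref{stable} the problem satisfies (E). Its dimension is $3d=O(1/\zeta)$, and a query reveals only one value of $F_0$.

Put $o_j=\sum_{i<j}s^iu_i$, $\Omega_0=\R^{3d}$ and $\Omega_j=\ball(o_j,s^{j-1}/4)$ for $j\ge1$. These sets decrease. We have
\[
F_0(x)=\sum_{j<m}s^jG_j\big((x-o_j)/s^j\big),
\]
and the $j$-th term vanishes outside $\Omega_j$. Let $m$ be the largest integer with $s^{m-1}\ge5\varepsilon$. Then $m\ge c\ln(1/\varepsilon)$. Since $x^*=o_m$ and $\|x^*\|\le5/4$, a successful output lies in $\Omega_m$.

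Consider a deterministic algorithm with $Q$ queries. Regard its output as query $Q+1$, repeated forever. Let $t_j\le\infty$ be the index of the first query in $\Omega_j$. Then $t_0=1$, and success requires $t_m\le Q+1$.

The queries up to and including number $t_j$ are determined by $G_0,\dots,G_{j-1}$. Fix these blocks. Until $\Omega_{j+1}$ is entered, each further answer is computed from one value of $G_j$. So Proposition \ref{hide} applies to the rescaled queries numbered $t_j,\dots,t_j+N-1$. Its conclusion is that $t_{j+1}\ge t_j+N$, whatever the later blocks are. This inequality is trivial if $t_j=\infty$.

For $p=1$ we choose the blocks one after another and obtain $t_m\ge1+mN$. Success therefore requires $Q\ge mN$.

For $p=3/2$ we take independent random blocks. Each inequality $t_{j+1}\ge t_j+N$ fails with probability at most $0.1$. By Markov's inequality, at least half of them hold with probability at least $0.8$. Thus a deterministic algorithm with $Q<mN/2$ succeeds with probability at most $0.2$. By averaging over its random choices, a randomized algorithm with $Q<mN/2$ has success probability at most $0.2$ on some instance.

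In both cases the number of queries is at least
\[
mN/2\ge c\,(\nu/\nu_1)^{(1-2\theta)\Lambda'/(p\zeta)}\ln(1/\varepsilon).
\]
This holds for all $\zeta$ below a threshold independent of $\varepsilon$. Letting $\theta\to0$ and then $\ell'\to\ell$ completes the proof.
\end{proof}

\begin{Remark}\rm
In these examples $V$ is strongly monotone and Lipschitz, and $P_{\psi(x)}(y)$ is Lipschitz in $x$, as in \cite{HTV}. They do not satisfy the smallness conditions imposed there on the motion of $\psi$. They do satisfy the exponential convergence that those conditions are used to prove.
\end{Remark}

\section{Weak damping and the first order system}

\begin{Theorem}
Fix any $\sigma,\tau,\ell>0$ and $\nu>1$. There are $c,C>0$ such that, for all sufficiently small $\zeta$ and all $0<\varepsilon\le1/5$,
\[
e^{c/\zeta}\ln(1/\varepsilon)\le N_{\rm ran}(\varepsilon)\le N_{\rm det}(\varepsilon)\le e^{C/\zeta}\ln(1/\varepsilon).
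\]
\end{Theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{main} with a Lipschitz constant smaller than $\min\{\ell,\sigma^2/(4\tau)\}$. For the upper bound, compare $\hat x$ in Theorem \ref{shadow} with the solution that has the same initial state. Formulas \eqref{vc} and \eqref{vel} then give that theorem for every $\sigma>0$, with $a$ in place of $\Lambda$. The proof of Theorem \ref{upper} uses $\sigma>2$ nowhere else.
\end{proof}

\begin{Theorem}\label{first}
Fix $\tau,\ell>0$ and $\nu>1$. Replace {\rm(E)} by the assumption that $B$ is $\ell$-Lipschitz and that all solutions of $\dot x+\tau B(x)=0$ satisfy $\|x(t)-x^*\|\le\nu e^{-\zeta t}\|x(0)-x^*\|$ for $t\ge0$. As $\zeta\to0$, uniformly in $0<\varepsilon\le1/5$,
\[
N_{\rm det}(\varepsilon)=\nu^{(\frac12+o(1))\tau\ell/\zeta}\ln\frac1\varepsilon,\qquad
N_{\rm ran}(\varepsilon)=\nu^{(\frac13+o(1))\tau\ell/\zeta}\ln\frac1\varepsilon.
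\]
The lower bounds hold in dimension $O(1/\zeta)$.
\end{Theorem}

\begin{proof}
Rescale so that $\tau=\ell=1$. We repeat the preceding proofs with $\dot x$ in place of $\ddot x+\sigma\dot x$, and with
\[
z=x,\qquad|z|=\|x\|,\qquad a=b=1,\qquad\Lambda=1/2,\qquad K(t)=e^{-t}.
\]
The order of the equation enters only at the following places.

Proposition \ref{lin} holds for $\dot x+x=f$, by variation of constants and Euler polygons. In Theorem \ref{shadow} only the bound on $x-\hat x$ is needed. To get it, take the solution through $\hat x(T/2)$ and apply Gronwall's lemma in both directions.

In Theorem \ref{upper}, use the scheme
\[
x_{k+1}=x_k-hB\big(x_k-U_khB(x_k)\big).
\]
Here $U_k=0$ gives the projection algorithm, and independent uniform $U_k\in[0,1]$ give the randomized Runge--Kutta method studied in \cite{KW}. Since $\Phi_h(x)=x-\int_0^hB(x-tB(x))\,dt+O(h^3\|x\|)$, estimate \eqref{local} holds. Take $\hat x(t)=\Phi_{t-kh}(x_k)-\sum_{j<k}\Delta_j$, whose defect is at most $W$.

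In Section 5, let $Y_y$ solve $\dot Y+Y=H(Y)$ with $Y(S)=y$. Gronwall's lemma gives $\|Y_y(t)-Y_{y'}(t)\|\le e^{S-t}\|y-y'\|$, and also the speed bound on $[S-1,S]$. In Proposition \ref{phi}(b) we now have $y(t)=Y_{y(S)}(t)$ exactly. In part (c) we have $\dot j\le-c_0\theta/2$ on $J$.

In Proposition \ref{escape}, the comparison function is $M(t_3+t)=c\delta e^t$ until it reaches $3/8$, and $M(t_4+t)=\frac34-\frac38e^{-t}$ afterwards. The remaining arguments are unchanged.
\end{proof}

\begin{Remark}\rm
For $\nu=1$, the decay estimate in Theorem \ref{first} is equivalent to $\tau\inner{B(x)}{x-x^*}\ge\zeta\|x-x^*\|^2$ for all $x$. An inequality of this form underlies the convergence proofs in \cite{HTV,Tran}. It lets the projection algorithm succeed in $O((\tau\ell/\zeta)^2\ln(1/\varepsilon))$ steps. Theorem \ref{first} shows that the cost passes from polynomial to exponential in $1/\zeta$ for every fixed $\nu>1$. We have not determined the cost in a fixed dimension, nor the exact exponent for \eqref{dyn} when $\sigma^2\le4\tau\ell$.
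\end{Remark}

\begin{thebibliography}{99}

\bibitem{Bak} N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959); English translation in J. Complexity 31 (2015), 502--516.

\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publ. 31, 1997, 1--58.

\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806.

\bibitem{BC} R. I. Bo\c t, E. R. Csetnek, Second order forward-backward dynamical systems for monotone inclusion problems, SIAM J. Control Optim. 54 (2016), 1423--1443.

\bibitem{DR} S. Dey, S. Reich, A dynamical system for solving inverse quasi-variational inequalities, Optimization 73 (2024).

\bibitem{Erd} P. Erd\H os, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945), 898--902.

\bibitem{HTV} P. V. Hai, T. Q. Trinh, P. T. Vuong, Second order continuous and discrete dynamical systems for solving inverse quasi-variational inequalities, arXiv:2601.11300.

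\bibitem{HM} S. Heinrich, B. Milla, The randomized complexity of initial value problems, J. Complexity 24 (2008), 77--88.

\bibitem{HMS} D. J. Higham, X. Mao, A. M. Stuart, Exponential mean-square stability of numerical solutions to stochastic differential equations, LMS J. Comput. Math. 6 (2003), 297--313.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379--416.

\bibitem{KG} I. Karafyllis, L. Gr\"une, Feedback stabilization methods for the numerical solution of systems of ordinary differential equations, arXiv:0811.0061.

\bibitem{KW} R. Kruse, Y. Wu, Error analysis of randomized Runge--Kutta methods for differential equations with time-irregular coefficients, arXiv:1701.03444.

\bibitem{Luo} Z. Luo, M. B. Sahin, A. Upadhyay, B. Sharif, A. Hashemi, RAMPAGE: Randomized mid-point for debiased gradient extrapolation, arXiv:2603.22155.

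\bibitem{Mora} X. Mora, Finite-dimensional attracting invariant manifolds for damped semilinear wave equations, in: Contributions to Nonlinear Partial Differential Equations II, Longman, 1987.

\bibitem{Rub} A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, Proc. FOCS 2016, 258--265.

\bibitem{Tran} V. N. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359.

\bibitem{TV} T. Q. Trinh, P. T. Vuong, The projection algorithm for inverse quasi-variational inequalities with applications to traffic assignment and network equilibrium control, Optimization (2024).

\end{thebibliography}
\end{document}
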